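# MINIMUM ABERRATION AND THE CUTS OF A REQUIREMENT GRAPH

Claude

*Autonomous unpublished manuscript*

When some 2-factor interactions are important, the general aberration criterion of Cheng and Tang first minimizes $N_2$, the number of other 2-factor interactions aliased with the fitted effects. The important interactions form a graph. This paper asks how the best regular two-level design with $n$ runs and $m$ factors, $n/4<m\le n/2$, depends on the shape of that graph. For a 3-colorable graph with $S$ edges and $m\ge 3n/8+15S^3$, we find the minimum of $N_2$ exactly and characterize the designs attaining it. The answer is given by a penalized maximum cut, and it holds for any graph in a range that depends on the chromatic number. For every fixed graph we find the minimum up to an additive constant, provided that $m/n$ stays away from $1/4$ and $m-n/4$ is not within a constant of a power of two. The criterion turns out to overrule maximum resolution. If the important interactions involve at least five factors and $3n/8+C\le m\le n/2-C$, where $C$ depends on the graph, then the minimum aberration designs have resolution III exactly when some factor occurs in three or more important interactions.

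**1. Introduction.** The problem studied in this paper is the choice of a fractional factorial design when all main effects and a specified set of 2-factor interactions (2fi's) have to be estimated. Such requirement sets go back to Greenfield (1976), and they are commonly drawn as graphs [Wu and Chen (1992)]. Much of the theory concerns existence. See Tang and Zhou (2009) for orthogonal arrays, Godolphin (2019) for blocked designs, and Chen and Hedayat (1998) and Tang, Ma, Ingram and Wang (2002) for designs with clear 2fi's.

Ke and Tang (2003) and Cheng and Tang (2005) ranked the admissible designs by a general criterion of aberration. It sequentially minimizes $N_2,N_3,\ldots$, where $N_j$ counts the $j$-factor interactions outside the fitted model that are aliased with effects in it. The first paper tabulates designs of 16 and 32 runs with up to four important 2fi's. The second proves that deleting a saturated subdesign from a saturated design minimizes $N_2$, whatever the graph, provided that the model is estimable. Among designs with at most $n/2$ factors in $n$ runs, this covers only the case of exactly $n/2$ factors. Related extremal counts of additive triples were obtained by Chen and Hedayat (1996), Samotij and Sudakov (2016) and Huczynska, Rakhmonov and Yip (2026). These prescribe only the sizes of the sets involved.

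We ask which feature of the graph determines the minimum of $N_2$. We work with $m$ factors, $n/4<m\le n/2$, so that $n$ is the smallest run size allowing a regular design of resolution IV. Put $d=m-n/4$. In a resolution IV design, every important 2fi is aliased with at least $d-1$ other 2fi's. Alternatively, one can place a set $U$ of factors in words of length three, at a cost of about $3d$ per factor, and thereby nearly clear all important 2fi's between $U$ and its complement. Under a coloring condition we prove that the best choice of $U$ is optimal among all regular designs, and we compute its cost exactly. To our knowledge this question has not been studied before.

Section 2 establishes the exact formula. Section 3 treats arbitrary graphs up to an additive constant, gives conditions that decide the resolution of minimum aberration designs, and obtains exact results in wider ranges for triangles, stars and complete bipartite graphs. We do not minimize $N_3,N_4,\ldots$. Since $N_2$ comes first, however, our structural conclusions apply to every minimum aberration design.

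We now fix notation. Let $n=2^k$ with $k\ge4$, and let $V=\mathbb F_2^k$. A design is a set $D$ of $m$ nonzero vectors of $V$, called columns, one for each factor. The *requirement graph* $G$ has the factors as vertices and the $S\ge1$ important 2fi's as edges. Let $X$ be the set of factors of positive degree, and let $\Delta$ be the maximum degree. Constants said to depend on $G$ depend only on the graph on $X$.

We identify a factor with its column, and an edge $xy$ with $x+y$. In a *design for $G$*, the $S$ edges must be distinct vectors outside $D$. Our lower bounds do not require $D$ to span $V$, and the designs constructed for the theorems do span it.

For $B\subseteq V$ and $z\ne0$, let $r_B(z)$ be the number of unordered pairs in $B$ with sum $z$. A word of length three is a triple of columns with sum zero, and $A_3$ is the number of these in $D$. Proposition 3 of Cheng and Tang (2005) can be written as

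$$N_2=3A_3+\sum_{z\text{ an edge}}\{r_D(z)-1\}.\tag{1}$$

Let $\mu$ be the minimum of $N_2$ over all designs for $G$ with given $m$ and $n$. A *cap* is a set of nonzero vectors containing no word of length three. We say that $D$ has resolution IV if it is a cap, and resolution III otherwise.

## 2. The cut formula.

2.1. *Designs with small $N_2$.* We begin with an elementary count, for which no novelty is claimed. Part (ii) contains the result of Chen and Hedayat (1998) that a resolution IV design with $m>n/4+1$ has no clear 2fi.

LEMMA 1. *Let $B\subseteq V$.*

(i) *For distinct nonzero $x,y$, we have $r_B(x)+r_B(y)+r_B(x+y)\ge|B|-n/4$. The inequality is strict if $x,y,x+y\in B$.*

(ii) *If $B$ is a cap and $r_B(z)>0$, then $r_B(z)\ge|B|-n/4$.*

(iii) *If $|B|>n/4$, then $\{z\neq0:r_B(z)=0\}$ is a cap.*

PROOF. A coset of $\{0,x,y,x+y\}$ containing $i$ points of $B$ contributes $\binom i2\ge i-1$ to the left side of (i), with strict inequality for $i\ge3$. Sum over the $n/4$ cosets. For (ii), write $z=x+y$ with $x,y\in B$ and note that $r_B(x)=r_B(y)=0$. Part (iii) is immediate from (i). □

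If $\{x,y,x+y\}$ is a word of $D$, then $r_D(x)+r_D(y)+r_D(x+y)-2$ words of length three meet it. Lemma 1 therefore gives

$$N_2\ge S(d-1)\ \text{ in resolution IV},\qquad N_2\ge3(d-1)\ \text{ in resolution III}.\tag{2}$$

We need the following result of Davydov and Tombak (1990). It is stated in design language in Chen and Cheng (2006), Theorem 3.4, Corollary 3.6 and the discussion of their (3.1).

LEMMA 2. *Every cap with more than $n/4$ points lies in a cap $Z$ which, for some subspace $P$, is a union of cosets of $P$ and has $n/4+|P|$ points. Every cap with more than $5n/16$ points is disjoint from some linear hyperplane.*

The next lemma allows us to apply this result to designs of resolution III.

LEMMA 3. *If $N_2\le12d^2/25$, then there is a cap $D_0\subseteq D$, maximal among the caps in $D$, such that $u=|D\setminus D_0|$ satisfies $u\le5N_2/(12d)\le d/5$.*

PROOF. Start with $B=D$. As long as $B$ contains a word of length three, delete the letter of that word with the largest $r_B$. By Lemma 1(i), the $i$th deletion destroys at least $(d-i+1)/3$ words. If there were $j=\lceil4d/5\rceil\le d$ deletions, we would have

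$$3A_3\ge jd-j(j-1)/2>j(d-j/2)\ge12d^2/25,$$

which is impossible. Enlarge the final set to a maximal cap $D_0$ in $D$. Then $u<4d/5$.

By maximality and Lemma 1(ii), $r_{D_0}(w)\ge d-u$ for each $w\in D\setminus D_0$. Hence $3u(d-u)\le N_2\le12d^2/25$. Together with $u<4d/5$, this forces $u\le d/5$, and then $N_2\ge12ud/5$. □

Define

$$\begin{aligned}g(u,\ell)&=3u(d-u)+(S-\ell)(d-u-1)+\ell(u-1)\\&=S(d-1)+(3u-\ell)d-u(3u+S-2\ell).\end{aligned}\tag{3}$$

Note that $g$ decreases in $\ell$ when $u<d/2$.

PROPOSITION 1. *In the situation of Lemma 3, let $L$ be the set of edges $z$ with $r_{D_0}(z)=0$, and let $\ell=|L|$. Then every edge in $L$ has an end in $D\setminus D_0$, the set $D_0\cup L$ is a cap, and $N_2\ge g(u,\ell)$.*

PROOF. The first claim is clear, and the second follows from Lemma 1(iii). Fix $w\in D\setminus D_0$. Let $\alpha=r_{D_0}(w)$ and $\gamma=r_L(w)$, and let $\beta$ be the number of $z\in L$ with $z+w\in D_0$. Lemma 1(ii), applied to $D_0$ and to $D_0\cup L$, gives

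$$\alpha\ge d-u,\qquad\alpha+\beta+\gamma\ge d-u+\ell.$$

Also $\beta+2\gamma\le\ell$, because $L$ is disjoint from $D_0$. Therefore

$$3\alpha+\beta=\alpha+2(\alpha+\beta+\gamma)-(\beta+2\gamma)\ge3(d-u)+\ell.$$

Summing over $w$ gives $3A_3+\sum_{z\in L}r_D(z)\ge3u(d-u)+u\ell$. Each of the other $S-\ell$ edges has $r_D(z)\ge d-u$ by Lemma 1(ii). Now use (1). □

2.2. *A complementary design bound.* Let $U$ be a set of $u$ factors. An edge is *cut* if exactly one of its ends lies in $U$. Let $c(U)$ be the number of cut edges, $e(U)$ the number of edges inside $U$, and $t(U)$ the number of triangles of $G$ that meet both $U$ and its complement. Put

$$f(U)=g(u,c(U))+e(U)+t(U).\tag{4}$$

Given a linear hyperplane $H$, call the vectors outside $H\cup D$ *holes*. For designs disjoint from $H$, the holes form the complementary design used by Butler (2003) and Chen and Cheng (2009). Here $D$ may meet $H$.

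PROPOSITION 2. *Let $D$ be a design for $G$, let $H$ be a linear hyperplane, and let $U=D\cap H$ have $u$ elements. Then $c(U)\le n/2-m+u$ and $N_2\ge f(U)$. We have $N_2=f(U)$ if and only if the following hold.*

(a) *No two holes sum to a column of $U$.*

(b) *Two holes sum to an edge only when the three vectors are the edges of a triangle of $G$.*

(c) *The set $U$ is a cap, and two of its columns sum to an edge only when they are its ends.*

*In that case $A_3=u(d-u)$.*

PROOF. The set $F$ of holes has $n/2-m+u$ elements and contains the cut edges. This proves the first claim.

For nonzero $z\in H$, the complement of $H$ splits into $n/4$ pairs with sum $z$. Hence $r_{D\setminus U}(z)=d-u+r_F(z)$, and

$$A_3=A_3(U)+u(d-u)+\sum_{w\in U}r_F(w).$$

For a cut edge $z$ we have $r_D(z)=u-\delta(z)$, where $\delta(z)$ is the number of $w\in U$ with $z+w\in F$. Substituting in (1), we obtain

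$$\begin{aligned}N_2=g(u,c(U))&+3A_3(U)+\Big\{3\sum_{w\in U}r_F(w)-\sum_{z\text{ cut}}\delta(z)\Big\}\\&+\sum_{z\text{ uncut}}r_U(z)+\sum_{z\text{ uncut}}r_F(z).\end{aligned}$$

Since $\sum\delta(z)\le2\sum r_F(w)$, the expression in braces is nonnegative, and it vanishes exactly when (a) holds. Next, $3A_3(U)+\sum r_U(z)\ge e(U)$, with equality exactly when (c) holds. Finally, a triangle counted by $t(U)$ consists of one uncut edge and two holes summing to it. So the last sum is at least $t(U)$, with equality exactly when (b) holds. □

2.3. *The exact minimum.* A suitable coloring allows conditions (a)–(c) to be met.

LEMMA 4. *Let $h\ge1$ be an integer, and suppose that*

$$n/2-n/2^{h+1}+15S^3\le m\le n/2.\tag{5}$$

*Let $U$ be a set of $u\le S$ factors with $c(U)\le n/2-m+u$. Suppose that a map $p:X\cup U\to\mathbb F_2^h$ is nonzero on $U$ and takes different values at the two ends of each uncut edge. Then some design for $G$ has $N_2=f(U)$.*

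PROOF. Write $V=\mathbb F_2\times\mathbb F_2^h\times Q$, so that $|Q|\ge n/2-m+15S^3$. Let $H$ consist of the vectors with first coordinate zero. Assign $x\in U$ to $(0,p(x),q(x))$ and $x\in X\setminus U$ to $(1,p(x),q(x))$, where $q$ is chosen as follows.

Call the edges and the factors of $X\cup U$ *terms*. There are at most $4S$ terms, and so at most $(64S^3+20S)/6\le14S^3$ nonempty sets of at most three terms. Call such a set trivial if every factor occurs in it an even number of times. A trivial set consists of an edge and its two ends, or of the edges of a triangle. If the $q(x)$ are independent and uniform on $Q$, a nontrivial set has sum zero with probability at most $1/|Q|$. Since $|Q|>14S^3$, we can fix $q$ so that no nontrivial set has sum zero. In particular, the terms are distinct and nonzero, and (c) holds.

Let $L$ be the set of cut edges, and let $K$ consist of $U$ and the uncut edges. Choose a set $F'$ of $n/2-m+u-c(U)$ points of $\{1\}\times\{0\}\times Q$, avoiding all terms and all points of $L+K$. This is possible because at most $4S+2S^2$ points are excluded and $u+4S+2S^2\le15S^3$. Let $D$ consist of $U$ and all vectors outside $H\cup L\cup F'$, and assign the remaining factors to its unused columns. Then $D$ is a design for $G$ with holes $L\cup F'$.

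Every vector in $K$ has a nonzero second component, so no two points of $F'$ have their sum in $K$. By construction, neither do a point of $F'$ and a point of $L$. By the choice of $q$, two points of $L$ have their sum in $K$ only when they complete a triangle. Thus (a) and (b) hold, and Proposition 2 applies. □

THEOREM 1. *Suppose that $G$ can be properly colored with fewer than $2^h$ colors and that* (5) *holds. Then*

$$\mu=\min\{f(U):\ |U|\le S,\ c(U)\le n/2-m+|U|\}.\tag{6}$$

*A design $D$ for $G$ has $N_2=\mu$ if and only if, for some linear hyperplane $H$, the set $U=D\cap H$ attains the minimum in* (6) *and conditions* (a)–(c) *hold.*

PROOF. Use the nonzero vectors of $\mathbb F_2^h$ as colors. By Lemma 4, every value $f(U)$ in (6) is attained. In particular, $\mu\le f(\emptyset)=S(d-1)$.

Now let $D$ have $N_2=\mu$. Since $G$ has an edge, $h\ge2$, and so $m\ge3n/8+15S^3$. Lemma 3 applies and gives $u<S/2$. Thus $|D_0|>5n/16$, and by Lemma 2 the cap $D_0$ is disjoint from a hyperplane $H$. By maximality, each column of $D\setminus D_0$ is a sum of two columns of $D_0$. Hence $D\setminus D_0=D\cap H$. Both assertions now follow from Proposition 2. □

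For 3-colorable graphs, which include all forests, condition (5) reads $3n/8+15S^3\le m\le n/2$. At $m=n/2$ the constraint $c(U)\le|U|$ makes $U=\emptyset$ optimal, in agreement with Theorem 3 of Cheng and Tang (2005). With only $S$ fewer factors the constraint disappears, and the shape of the graph takes over. Define

$$\kappa(G)=S-\max_U\{c(U)-3|U|\}.$$

COROLLARY 1. *Under the assumptions of Theorem 1, if $m\le n/2-S$, then $|\mu-\kappa(G)d|\le5S^2$. Computing $\mu$ is NP-hard, even when $n$ is bounded by a polynomial in $S$ and a resolution IV design for $G$ is known to exist.*

PROOF. For $|U|\le S$, (3) and (4) show that $f(U)$ differs from $\{S-c(U)+3|U|\}d$ by at most $5S^2$. A set attaining $\kappa(G)$ has $|U|\le S/3$. This proves the first claim.

Given a graph $G_0$, form $G$ by attaching three new leaves to each vertex. Removing a new leaf from $U$ increases $c(U)-3|U|$. For a set of old vertices, this quantity is the size of its cut in $G_0$. Hence $S-\kappa(G)$ is the size of a maximum cut of $G_0$.

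Take the least $h$ with $2^h>|X|$ and the least power of two $n\ge2^{h+5}S^3$. Add isolated vertices so that $m=n/2-S$. Then $n=O(S^4)$, condition (5) holds, and Lemma 4 with $U=\emptyset$ gives a design of resolution IV. Since $d>10S^2$, the integer nearest to $\mu/d$ is $\kappa(G)$. The maximum cut problem is NP-hard [Garey, Johnson and Stockmeyer (1976)]. □

Forsythe (2000) gave an earlier hardness result for constructing designs with requirement sets. In Corollary 1 existence is guaranteed, and the difficulty comes from the aberration criterion.

## 3. General graphs and applications.

3.1. *An arbitrary requirement graph.* Outside the range (5), the value in (6) need not be attained. The minimum can still be found, up to an additive constant, from a finite computation that does not involve $n$.

A *template of order $j$* is a pair $\tau=(Z,p)$, where $Z$ is a cap in $\mathbb F_2^j$ and $p:X\to\mathbb F_2^j$ is any map. Let $\Omega=\mathbb F_2^j\times\mathbb F_2^X$ and $\hat x=(p(x),\epsilon_x)$, where $\epsilon_x$ is the unit vector of $x\in X$. For $T\subseteq Z\times\mathbb F_2^X$, put

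$$\omega_\tau(T)=3\sum_{x\in X}r_T(\hat x)+\sum_{xy\text{ an edge}}r_T(\hat x+\hat y).$$

Let $\lambda_\tau$ be the lower convex envelope, on $[0,|Z|/2^j]$, of the finitely many points $(|T|/|\Omega|,\ \omega_\tau(T)/|\Omega|)$. It is piecewise linear. In this subsection the constants in $O(\cdot)$ depend only on $G$ and $j$.

LEMMA 5. *Let $\tau=(Z,p)$ be a template of order $j$.*

(i) *Let $D$ be a design for $G$, and let $\pi:V\to\mathbb F_2^j$ be a linear surjection that agrees with $p$ on $X$. If $D_0\subseteq D\cap\pi^{-1}(Z)$, then $N_2\ge n\lambda_\tau(|D_0|/n)-S$.*

(ii) *If $k\ge j+|X|$ and $|X|\le m\le n|Z|/2^j-S$, then some design for $G$ has $N_2\le n\lambda_\tau(m/n)+O(1)$.*

PROOF. (i) Let $s$ be a linear right inverse of $\pi$, and define $\psi:\Omega\to V$ by

$$\psi(z,q)=s(z)+\sum_{x\in X}q_x\{x+s(p(x))\}.$$

Then $\psi(\hat x)=x$ and $\pi\psi(z,q)=z$. For $y\in\ker\pi$, the set $T_y=\{\xi\in\Omega:y+\psi(\xi)\in D_0\}$ therefore lies in $Z\times\mathbb F_2^X$.

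If $y$ and $\xi$ are independent and uniform, then $y+\psi(\xi)$ is uniform on $V$. So $|T_y|/|\Omega|$ has mean $|D_0|/n$. Likewise, $r_{T_y}(\zeta)/|\Omega|$ has mean $r_{D_0}(\psi(\zeta))/n$ whenever $\psi(\zeta)\neq0$. By convexity,

$$n\lambda_\tau(|D_0|/n)\le3\sum_{x\in X}r_{D_0}(x)+\sum_{z\text{ an edge}}r_{D_0}(z).$$

Since $D_0$ is a cap, the first sum counts distinct words of $D$, each with exactly one letter outside $D_0$. The right side is therefore at most $N_2+S$.

(ii) Write $V=\Omega\times Q$, assign $x\in X$ to $(\hat x,0)$, and extend $\omega_\tau$ to subsets of $V$ accordingly. The point $(m/n,\lambda_\tau(m/n))$ is a convex combination of the points of two sets $T_1,T_2$, with weights $\theta,1-\theta$. Let $B$ be the union of $T_1\times\{y\}$ for $\lfloor\theta|Q|\rfloor$ values $y\in Q$ and of $T_2\times\{y\}$ for the others. Then $|B|=m+O(1)$ and $\omega_\tau(B)=n\lambda_\tau(m/n)+O(1)$.

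Add the columns of $X$ to $B$ and remove the edges. Then add or delete $O(1)$ other points of the cap $Z\times\mathbb F_2^X\times Q$ to reach size $m$, which the bounds on $m$ permit. The result is a design $D$ for $G$. Changing one point changes each $r_B(z)$ by at most one, so $\omega_\tau(D)=\omega_\tau(B)+O(1)$. Every word of length three in $D$ meets $X$, and hence $N_2\le\omega_\tau(D)$. □

For $j\ge2$, let $\Lambda_j$ be the minimum of $\lambda_\tau$ over the templates of order $j$ with $|Z|>2^{j-2}$. This is a continuous piecewise linear function on $[0,1/4+2^{-j}]$.

THEOREM 2. *For every $G$ and every $j\ge2$, there is a constant $C$ such that*

$$|\mu-n\Lambda_j(m/n)|\le C\qquad\text{whenever}\qquad n/2^{j+1}+C\le d\le n/2^j-C.$$

PROOF. The range is empty unless $n\ge2^{j+2}C$, so we may assume that $n$ is large. Lemma 5(ii) gives the upper bound, and in particular $\mu=O(n)$.

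Lemma 3 now applies to a design with $N_2=\mu$, and gives a bound on $u$ that is independent of $C$. For large $C$ we thus have $|D_0|>n/4+n/2^{j+1}$. The subspace $P$ that Lemma 2 supplies for $D_0$ then has at least $n/2^j$ elements. Let $\pi$ be the quotient map by a subspace of $P$ of size $n/2^j$. The cap of Lemma 2 is the inverse image of a cap with more than $2^{j-2}$ points. Lemma 5(i) gives

$$\mu\ge n\Lambda_j((m-u)/n)-S=n\Lambda_j(m/n)-O(1).\qquad\square$$

3.2. *The triangle.* The dyadic intervals in Theorem 2 cannot be avoided, as the smallest nonbipartite graph shows. Let $d^*$ be the least power of two that is at least $d$.

THEOREM 3. *Let the important 2fi's be the three interactions among three factors. Then $\mu=2d+d^*-3$ for $7\le d\le n/8$, and $\mu=3d-3$ for $n/8\le d\le n/4$.*

PROOF. Denote the three factors by $x,y,z$. Suppose first that $d\ge n/8$. The lower bound is (2). Take distinct $x,y,z$ outside a hyperplane $H$, and take $U=\emptyset$. Choose the $n/4-d$ holes in different cosets of $\{0,x+y,x+z,y+z\}$, avoiding $x,y,z$. Proposition 2 gives $N_2=3d-3$.

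Now let $7\le d\le n/8$. Write $V=\mathbb F_2^2\times Q$. Take a subspace $R\subset Q$ of size $d^*$, a subset $R'\subseteq R$ of size $d$ containing $0$, and a point $q\in Q\setminus R$. The set

$$(\{10\}\times R)\cup(\{01\}\times R')\cup(\{11\}\times(Q\setminus R))$$

is a cap of size $m$. With $x=(10,0)$, $y=(01,0)$ and $z=(11,q)$, the edges $xy,yz,xz$ have $r_D=d,d,d^*$. Hence $N_2=2d+d^*-3$.

Suppose that a resolution III design does better. Since $d^*\le2d-2$, it has $N_2\le4d-6\le12d^2/25$. In Proposition 1 we have $1\le u\le d/5$. We also have $\ell\le2$, because the three edges sum to zero. Thus $N_2\ge3u(d-u)+d+u-3\ge4d-5$, a contradiction.

Finally, let $D$ have resolution IV. Take $Z\supseteq D$ and $P$ from Lemma 2, so that $|P|\ge d^*$, and put $v=x+y+z$. Each of the $n/8$ cosets of the span of $x,y,z$ is a cube with directions $x,y,z$, in which no two points of $Z$ are adjacent. Exactly $r_Z(v)$ cubes contain two opposite points of $Z$, and these contain no further point of $Z$. In the other $b=n/8-r_Z(v)$ cubes, any two points of $D$ sum to an edge of $G$. A cube with $i$ points of $D$ therefore contributes $0\ge2i-4$ to $N_2+3$ in the first case, and $\binom i2\ge2i-3$ in the second. Summing gives $N_2+3\ge2d+b$.

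It remains to show that $b\ge d^*$. This is clear if $r_Z(v)=0$, so assume $r_Z(v)>0$. Since $r_Z(v)\le n/8<|Z|/2$, we have $v\notin P$. The set $Z\cap(Z+v)$ has $2r_Z(v)$ points and is a union of cosets of $P\cup(P+v)$, so $|P|$ divides $r_Z(v)$. Hence $|P|\le n/8$, and $|P|$ divides $b$. As $|Z|>n/4$ forces $b>0$, we conclude that $b\ge|P|\ge d^*$. □

Thus one extra factor raises $\mu$ by about a third when $d$ passes a large power of two below $n/8$. The theorem also shows that $3n/8$ in Theorem 1 cannot be replaced by a smaller multiple of $n$ for 3-colorable graphs. The cap in the proof is obtained by doubling and projection from a design with $d=1$, of the kind used by Tang, Ma, Ingram and Wang (2002) to obtain clear 2fi's.

3.3. *The resolution of minimum aberration designs.* The usual aberration criterion selects a resolution IV design whenever $m\le n/2$. The general criterion behaves quite differently.

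THEOREM 4. *Let $|X|\ge5$, and suppose that one of the following holds:*

(i) *$G$ is bipartite and $n/4+15S^3\le m\le n/2-S$;*

(ii) *$\Delta\le3$ and $3n/8+15S^3\le m\le n/2-S$;*

(iii) *$\Delta\ge4$ and $5n/16+C\le m\le n/2-C$, where $C$ is a sufficiently large constant depending on $G$.*

*Then every design minimizing $N_2$, and hence every minimum aberration design for $G$, has resolution IV if $\Delta\le2$ and resolution III if $\Delta\ge3$.*

PROOF. In cases (i) and (ii), take $h=1$ and $h=2$, respectively. Then (5) holds and $G$ has a proper coloring with $2^h$ colors. So Lemma 4 applies to $U=\emptyset$, and also to every singleton $U$, since the edges at its vertex are all cut.

Let $\Delta\le2$. Since $\mu\le S(d-1)$, Lemma 3 applies to an optimal design and gives $u<S/2$. In Proposition 1 we have $\ell\le2u$, so (3) gives $N_2-S(d-1)\ge u(d-3u-S)$. This is positive unless $u=0$. The design therefore has resolution IV.

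Let $\Delta\ge3$, and let $v$ have degree $\Delta$. From (3) and (4),

$$f(\{v\})=S(d-1)-(\Delta-3)(d-1)-\{S-\Delta-t(\{v\})\}.$$

The quantity in braces counts the edges having an end that is neither $v$ nor a neighbor of $v$. It is positive if $\Delta=3$, because $|X|\ge5$. Hence $\mu<S(d-1)$, and (2) excludes resolution IV.

In case (iii), again let $v$ have degree $\Delta$. Consider two templates of order one with $Z=\{1\}$. In $\tau$ the map $p$ is identically one, and in $\tau'$ it vanishes only at $v$. Then

$$\omega_\tau(T)=\sum_{xy}r_T(0,\epsilon_x+\epsilon_y),\qquad\omega_{\tau'}(T)=3r_T(0,\epsilon_v)+\sum_{xy\not\ni v}r_T(0,\epsilon_x+\epsilon_y),$$

where the sums are over edges.

Given $T$, let $\rho$ be the smallest of the $\Delta$ terms of $\omega_\tau(T)$ that involve $v$, attained at the edge $vy$. The set $\{1\}\times\mathbb F_2^X$ splits into $|\Omega|/4$ pairs with sum $(0,\epsilon_v+\epsilon_y)$, so $\rho\ge|T|-|\Omega|/4$. Let $\sigma$ be the linear involution of $\Omega$ that sends $(0,\epsilon_v)$ to $(0,\epsilon_v+\epsilon_y)$ and fixes the other unit vectors. Since $\Delta\ge4$, we have $\omega_{\tau'}(\sigma T)\le\omega_\tau(T)-\rho$.

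Passing to convex envelopes gives $\lambda_{\tau'}(\alpha)\le\lambda_\tau(\alpha)-(\alpha-1/4)$. By Lemma 5(ii), $\mu\le n\lambda_\tau(m/n)-d+O(1)$. By Lemmas 2 and 5(i), every resolution IV design has $N_2\ge n\lambda_\tau(m/n)-S$. This exceeds $\mu$ when $C$ is large. □

It has long been known that resolution III designs can have clear 2fi's when resolution IV designs cannot [Chen and Hedayat (1998)]. Theorem 4 identifies when this advantage outweighs the aliasing of main effects.

3.4. *Stars and complete bipartite graphs.* The term $15S^3$ comes from the construction in Lemma 4. For structured graphs it can be removed, and the results then reach practical run sizes. The graph $K_{a,b}$ arises when all interactions between $a$ control factors and $b$ noise factors are important.

THEOREM 5. *Let the graph on $X$ be $K_{a,b}$, and suppose that either*

(i) *$a=1$, $b\ge3$ and $n/4<m\le n/2-b+1$, or*

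(ii) *$b\ge\max(a,4)$, $ab\le n/8$ and $n/4+4a\sqrt b\le m\le n/2-a(b-1)$.*

*Then $\mu=3a(d-a)+ab(a-1)$.*

PROOF. Write $V=\mathbb F_2^2\times Q$. Choose $q_1,\ldots,q_a$ and $q'_1,\ldots,q'_b$ in $Q$ with all $ab$ sums $q_i+q_j'$ distinct. In case (i) this is possible because $b\le n/4$. In case (ii), take distinct $q_i$ in a subspace with fewer than $2a$ elements, and take the $q'_j$ in different cosets of it.

Assign the two groups of factors to $(01,q_i)$ and $(11,q_j')$. Let $H$ consist of the vectors with first coordinate zero, and let $U$ be the first group. Since $ab\le n/2-m+a\le n/4$, we can choose all the holes in $\{10\}\times Q$ so as to include the edges. A sum of two holes, or of two columns of $U$, lies in $\{00\}\times Q$. Hence (a)–(c) hold and $N_2=g(a,ab)$, which is the stated value.

In case (i), the lower bound is (2). In case (ii),

$$g(a,ab)\le3ad+a^2b\le7d^2/16<12d^2/25.$$

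So Proposition 1 applies to an optimal design, with $u\le d/5$ and $\ell\le b\min(u,a)$. If $u\ge a$, then $N_2\ge g(u,ab)\ge g(a,ab)$. If $u<a$, then $N_2\ge g(u,ub)$, and

$$g(u,ub)-g(a,ab)=(a-u)\{(b-3)(d-a)-(2b-3)u\}.$$

This is positive because $2b-3\le5(b-3)$ and $d-a\ge7a$. □

EXAMPLE 1. Suppose that twelve factors $1,\ldots,9,t_0,t_1,t_2$ are to be studied in 32 runs, and that $12,13,14,15$ and $16$ are important. The construction in Theorem 5 gives the design

$$6=234,\quad7=235,\quad8=245,\quad9=345,\quad t_0=1235,\quad t_1=1245,\quad t_2=1345.$$

Its words of length three are $17t_0$, $18t_1$ and $19t_2$, and all five important 2fi's are clear. Thus $N_2=9$, which is the minimum. By (2), every resolution IV design has $N_2\ge15$. The gap widens for larger graphs. For $K_{2,8}$ with 100 factors in 256 runs, Theorem 5 gives $\mu=220$, whereas every resolution IV design has $N_2\ge560$.

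## REFERENCES

BUTLER, N. A. (2003). Some theory for constructing minimum aberration fractional factorial designs. *Biometrika* **90** 233–238.

CHEN, H. H. and CHENG, C.-S. (2006). Doubling and projection: A method of constructing two-level designs of resolution IV. *Ann. Statist.* **34** 546–558.

CHEN, H. H. and CHENG, C.-S. (2009). Some results on $2^{n-m}$ designs of resolution IV with (weak) minimum aberration. *Ann. Statist.* **37** 3600–3615.

CHEN, H. and HEDAYAT, A. S. (1996). $2^{n-l}$ designs with weak minimum aberration. *Ann. Statist.* **24** 2536–2548.

CHEN, H. and HEDAYAT, A. S. (1998). $2^{n-m}$ designs with resolution III or IV containing clear two-factor interactions. *J. Statist. Plann. Inference* **75** 147–158.

CHENG, C.-S. and TANG, B. (2005). A general theory of minimum aberration and its applications. *Ann. Statist.* **33** 944–958.

DAVYDOV, A. A. and TOMBAK, L. M. (1990). Quasiperfect linear binary codes with distance 4 and complete caps in projective geometry. *Problems Inform. Transmission* **25** 265–275.

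FORSYTHE, S. L. (2000). Computer-based methods for constructing two-level fractional-factorial experimental designs with a requirement set. Ph.D. dissertation, Air Force Institute of Technology.

GAREY, M. R., JOHNSON, D. S. and STOCKMEYER, L. (1976). Some simplified NP-complete graph problems. *Theoret. Comput. Sci.* **1** 237–267.

GODOLPHIN, J. (2019). Construction of blocked factorial designs to estimate main effects and selected two-factor interactions. arXiv:1907.02373.

GREENFIELD, A. A. (1976). Selection of defining contrasts in two-level experiments. *Appl. Statist.* **25** 64–67.

HUCZYNSKA, S., RAKHMONOV, F. and YIP, C. H. (2026). Majorization and additive tuples in $\mathbb Z_2^n$. arXiv:2609.07855.

KE, W. and TANG, B. (2003). Selecting $2^{m-p}$ designs using a minimum aberration criterion when some two-factor interactions are important. *Technometrics* **45** 352–360.

SAMOTIJ, W. and SUDAKOV, B. (2016). The number of additive triples in subsets of abelian groups. *Math. Proc. Cambridge Philos. Soc.* **160** 495–512.

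TANG, B., MA, F., INGRAM, D. and WANG, H. (2002). Bounds on the maximum number of clear two-factor interactions for $2^{m-p}$ designs of resolution III and IV. *Canad. J. Statist.* **30** 127–136.

TANG, B. and ZHOU, J. (2009). Existence and construction of two-level orthogonal arrays for estimating main effects and some specified two-factor interactions. *Statist. Sinica* **19** 1193–1201.

WU, C. F. J. and CHEN, Y. (1992). A graph-aided method for planning two-level experiments when certain interactions are important. *Technometrics* **34** 162–175.
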